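# Connected intersections of balls and W-spaces on Peano continua

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Liu construct a W-space from a function whose upper level sets have connected intersections. We show that a compact metrizable space arises in this way from a continuous function, with every point equal to its own hull, if and only if it is a Peano continuum. In fact, every Peano continuum carries a quasi-metric, symmetric up to a prescribed factor $1+\varepsilon$, in which every intersection of balls is arcwise connected. The factor cannot always be removed: there is a plane Peano continuum on which every compatible metric has two balls with disconnected intersection. It can be removed for compact connected polyhedra and for Peano continua with the disjoint arcs property. These include all compact connected manifolds and the Menger curve.

*Mathematics Subject Classification:* 54F15, 54E35, 49J35.

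*Key words and phrases:* W-space, Peano continuum, intersection of balls, brick partition, minimax theorem.

## 1. Introduction

Connectedness can replace convexity in minimax theorems (see König [10], Joó [9], and Chang, Lee and Lee [7]). Xu and Liu [14] start from a function $f:X\times Y\to\mathbb R$ satisfying

(i) every intersection of sets $\{y\in Y: f(x,y)\ge c\}$, with $x\in X$ and $c\in\mathbb R$, is connected.

They make $Y$ a W-space by assigning to each nonempty finite $A\subset Y$ the connected hull

$$C_A=\{y\in Y: f(x,y)\ge \min_{a\in A}f(x,a)\ \text{ for all }x\in X\}.$$

A constant function satisfies (i) on any connected space, so we call $f$ *faithful* if $C_{\{y\}}=\{y\}$ for all $y$. Which spaces carry a faithful function satisfying (i)? The obvious candidate is minus a metric, and then (i) says that all intersections of closed balls are connected. Does every Peano continuum have such a metric?

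Two classical results come close. Bing [3] and Moise [11] gave every Peano continuum a convex metric. Its balls are connected, but their intersections need not be, as the circle shows. Bing and Floyd [6], extending Anderson [1], found a countable base whose finite intersections are connected and uniformly locally connected. Our question asks for such sets at every centre and every radius, all governed by one continuous function.

We prove that a continuous function of this kind always exists and can be taken to be an almost symmetric quasi-metric (Theorem 2.1). It can be taken to be a metric for polyhedra and for continua with the disjoint arcs property (Theorem 3.1), but not in general (Theorem 3.2). As an application we characterize the compact metrizable spaces $Y$ to which the section theorem of [14] applies with a faithful continuous function (Theorem 4.1).

We use the following two definitions. The empty set counts as connected, and standard facts on continua can be found in [12].

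**Definition.** A *quasi-metric* on a compact metrizable space $Y$ is a continuous function $q:Y\times Y\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies $q(x,z)\le q(x,y)+q(y,z)$. Its *balls* are the sets $B(x,r)=\{y:q(x,y)\le r\}$ and $\{y:q(x,y)<r\}$. By compactness, the balls of positive radius about $x$ form a neighbourhood base at $x$. A *W-metric* is a compatible metric in which every intersection of balls is connected.

**Definition.** A *Peano continuum* is a nonempty compact, connected, locally connected metrizable space. It has the *disjoint arcs property* if any two paths in it can be uniformly approximated by paths with disjoint images.

## 2. A quasi-metrization theorem

Let $Y$ be a Peano continuum with more than one point. Bing's brick partition theorem ([4], [5]) gives finite families $P_1,P_2,\dots$ of nonempty connected open sets, called *bricks*, with the following properties.

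- The bricks of $P_k$ are pairwise disjoint and have dense union.
- Each brick of $P_{k+1}$ lies in a brick of $P_k$, and the mesh of $P_k$ tends to $0$.
- For $a,b\in P_k$, the interior $O_{ab}$ of $\overline{a\cup b}$ is uniformly locally connected.

We may assume that $P_1$ has at least two bricks. Say that two sets *touch* if their closures meet. If $a,b\in P_k$ touch, then $O_{ab}$ is connected, and it misses the closure of every other brick of $P_k$.

A *chain* is a finite sequence of bricks of one partition in which consecutive terms touch. A family of bricks is *connected* if any two members are joined by a chain in the family. If $z\in P_m$ lies in $a\in P_k$, where $k\le m$, we call $z$ a *child* of $a$ and $a$ the *parent* of $z$. When $k$ is fixed we write $a=\hat z$. We identify paths with their images and use three elementary facts.

**(F1)** The bricks of $P_m$ touching a connected set form a connected family. The children in $P_m$ of a brick $a$ form a connected family, and their closures cover $\bar a$. Hence two bricks touch if and only if they have touching children, and the children of a connected family form a connected family.

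**(F2)** Given finitely many sets, for all large $m$ and all touching $z,z'\in P_m$, any two of the given sets that touch $z\cup z'$ touch each other.

**(F3)** If $a\ne b$ in $P_k$ touch, some path $\gamma\subset O_{ab}$ meets both. For any such path and all large $m$, the bricks of $P_m$ touching $\gamma$ touch no brick of $P_k$ other than $a,b$. By (F1), they include a child of $a$ and a child of $b$ that touch.

**Theorem 2.1.** *For every Peano continuum $Y$ and every $\varepsilon>0$ there is a quasi-metric $q$ on $Y$ such that*

1. *$q(y,x)\le(1+\varepsilon)\,q(x,y)$ for all $x,y$;*
2. *every intersection of balls is arcwise connected;*
3. *every nonempty intersection of closed balls is a Peano continuum.*

**Proof.** The case of a single point is trivial. Otherwise we approximate $q$ by functions on pairs of bricks, in four steps.

Call $d:P_k\times P_k\to[0,\infty)$ a *$\delta$-table* if

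- (T1) $d(a,b)=0$ whenever $a$ and $b$ touch;
- (T2) $d$ changes by at most $\delta$ when one argument is replaced by a brick touching it;
- (T3) any $u,v\in P_k$ are joined by a chain whose terms $z$ satisfy $d(x,z)\le\max\{d(x,u),d(x,v)\}$ for all $x\in P_k$.

For $m>k$ we regard $d$ as a function on $P_m\times P_m$ by passing to parents. By (F1) it is still a $\delta$-table.

**Claim 1.** *If $d$ is a $\delta$-table on $P_k$, there is a $(\delta/2)$-table $d'$ on some $P_m$, $m>k$, with $d\le d'\le d+\delta$. If $d$ is symmetric, so is $d'$.*

Write $T(E)$ for the family of bricks of $P_k$ touching a set $E$. For touching $a\ne b$ in $P_k$, fix a path $\gamma_{ab}$ as in (F3). Take $l>k$ so large that the members of $T(Q\cup Q')$ touch one another whenever $Q,Q'\in P_l$ touch, and that $T(Q)\subset\{a,b\}$ whenever $Q\in P_l$ touches $\gamma_{ab}$.

In each $a\in P_k$ choose a path $K_a$ meeting all children of $a$ in $P_l$. Take $m>l$ so large that $T(z)=\{a\}$ for every $z\in P_m$ touching $K_a$. These bricks $z$ form a connected family, the *core* of $a$.

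For $z\in P_m$ with parent $Q\in P_l$, put $S(z)=\{a\}$ if $z$ is in the core of $a$, and $S(z)=T(Q)$ if $z$ is in no core. In both cases $T(z)\subset S(z)\subset T(Q)$. We have:

- (S1) If $z,z'$ touch, then $\hat z'\in S(z)$ and the members of $S(z)\cup S(z')$ touch one another.
- (S2) Each $z$ is joined to the core of $\hat z$ by a chain of children of $\hat z$ along which $S\subset S(z)$.
- (S3) The cores of touching bricks $a,b$ are joined by a chain along which $S\subset\{a,b\}$.

Here (S1) follows from the choice of $l$. For (S2), if $z$ is not in a core, use the children of $Q$. For (S3), use the children of the bricks of $P_l$ touching $\gamma_{ab}$.

Put $p(z,a)=0$ if $a=\hat z$, and $p(z,a)=\delta/2$ otherwise. For $g:P_k\to\mathbb R$ define

$$g^*(z)=\max_{b\in S(z)}\big(g(b)-p(z,b)\big).$$

Suppose that $g$ differs by at most $\delta$ on touching bricks, and let $z,z'$ touch. By (S1), $g(\hat z)\le g^*(z')+\delta/2$. Also, for $b\in S(z)$,

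$$g(b)-\delta/2\le g(\hat z')+\delta/2\le g^*(z')+\delta/2.$$

Hence $g^*$ differs by at most $\delta/2$ on touching bricks.

Now define

$$d'(z,w)=\max_{a\in S(z),\ b\in S(w)}\big(d(a,b)-p(z,a)-p(w,b)\big).$$

This formula preserves symmetry. By (T2) and (S1), $d\le d'\le d+\delta$, and (S1) gives (T1) for $d'$. We have $d'(z,\cdot)=g_z^*$, where

$$g_z(b)=\max_{a\in S(z)}\big(d(a,b)-p(z,a)\big).$$

The function $g_z$ differs by at most $\delta$ on touching bricks. This gives (T2) with $\delta/2$ in the second argument, and the first argument is treated in the same way.

For (T3), let $u,v\in P_m$, and let $\hat u=a_0,\dots,a_n=\hat v$ be a chain given by (T3) for $d$. Then $g_z(a_i)\le\max\{g_z(\hat u),g_z(\hat v)\}$ for all $z$ and $i$. Go from $u$ to the core of $a_0$ by (S2), through the cores of $a_0,\dots,a_n$ by (S3), and then to $v$ by (S2). On the three parts of this chain, $g_z^*$ is bounded respectively by

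$$g_z^*(u),\qquad \max_i g_z(a_i),\qquad g_z^*(v).$$

Since $g_z^*(u)\ge g_z(\hat u)$ and $g_z^*(v)\ge g_z(\hat v)$, Claim 1 follows.

For a relation $R$ on $P_m$ write $R[x]=\{y:(x,y)\in R\}$. Call $R$ *$k$-adapted*, where $k\le m$, if

- (R1) touching bricks are related, and related bricks have touching parents in $P_k$;
- (R2) whenever $u,v$ lie in a common set $R[x]$, they are joined by a chain of children of $\hat u$ and $\hat v$ that lies in every $R[x']$ containing $u$ and $v$.

**Claim 2.** *For every $k$ there is a $k$-adapted relation.*

Take $m$ so large that the bricks of $P_k$ touching any one $x\in P_m$ touch one another. Let $(x,y)\in R$ mean that $x$ touches $\hat y$. Then (R1) is clear. If $u,v\in R[x]$, then $\hat u$ and $\hat v$ touch, so their children form a connected family. This family lies in every $R[x']$ containing $u$ and $v$, which proves (R2).

**Claim 3.** *There is a continuous $d:Y\times Y\to[0,\infty)$, vanishing exactly on the diagonal, such that any $u,v\in Y$ lie in a continuum $K$ with*

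$$d(x,z)\le\max\{d(x,u),d(x,v)\}\qquad(x\in Y,\ z\in K).\tag{2.1}$$

*If symmetric $k$-adapted relations exist for all $k$, then $d$ can be chosen symmetric.*

Let $\delta_n=2^{-n}$, $k_0=1$ and $d_0=0$. Suppose that $d_n$ is a $\delta_n$-table on $P_{k_n}$. Claim 1 gives a $\delta_{n+1}$-table $d'$ on some $P_k$ with $k>k_n$. Choose a $k$-adapted relation $R$ on some $P_m$. Put $k_{n+1}=m$ and

$$d_{n+1}=\max\{d',\ \delta_{n+1}\chi\},$$

where $\chi$ is $0$ on $R$ and $1$ elsewhere.

Conditions (T1) and (T2) hold for $d_{n+1}$ with $\delta_{n+1}$. To check (T3), use the chain from (R2) if $u,v$ lie in a common $R[x]$. Otherwise $\max\{\chi(x,u),\chi(x,v)\}=1$ for all $x$, and the chain given by (T3) for $d'$ works. Moreover,

$$d_n\le d_{n+1}\le d_n+\delta_n,$$

and $d_{n+1}\ge\delta_{n+1}$ on pairs whose parents in $P_{k_n}$ do not touch.

For each $x\in Y$ fix nested bricks $x_n\in P_{k_n}$ with $x\in\overline{x_n}$. Let $d(x,y)$ be the limit of the nondecreasing sequence $d_n(x_n,y_n)$. It exceeds the $n$-th term by at most $2\delta_n$, so (T2) gives

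$$|d(x,y)-d_n(a,b)|\le4\delta_n\qquad(a,b\in P_{k_n},\ x\in\bar a,\ y\in\bar b).\tag{2.2}$$

Every point close enough to $x$ lies in the closure of a brick of $P_{k_n}$ whose closure contains $x$. Thus (2.2) implies continuity. Clearly $d(x,x)=0$. If $x\ne y$, then $x_n$ and $y_n$ do not touch for large $n$, so $d(x,y)>0$. If all the relations used are symmetric, so is $d$.

Given $u,v$, join $u_n$ to $v_n$ by a chain as in (T3), and let $K_n$ be the union of the closures of its terms. By (2.2), the continuum $K_n$ satisfies (2.1) up to an error $8\delta_n$. A Hausdorff limit of a subsequence is the required $K$.

**Claim 4.** *For $0<\varepsilon\le1$ there is an increasing homeomorphism $\varphi$ of $[0,\infty)$ such that $q=\varphi\circ d$ is a quasi-metric satisfying assertion 1.*

This is a rescaling in the spirit of Chittenden [8]. Put

$$\omega(s)=\max\{|d(x,z)-d(y,z)|+|d(z,x)-d(z,y)|:\ x,y,z\in Y,\ d(x,y)\le s\}.$$

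The function $\omega$ is nondecreasing, and by compactness it tends to $0$ as $s\to0$. Let $s_{\max}=\max d$ and $s_0=s_{\max}+\omega(s_{\max})$. Choose positive numbers $s_{n+1}\le s_n/3$ with $s_{n+1}+\omega(s_{n+1})\le s_n$.

Put $\theta=(1+\varepsilon)^{-1/2}$. Define $\varphi(0)=0$ and $\varphi(s_n)=\theta^n$, and let $\varphi$ be affine on each $[s_{n+1},s_n]$ and on $[s_1,\infty)$. The ratio of successive slopes is

$$\theta\,\frac{s_n-s_{n+1}}{s_{n+1}-s_{n+2}}\ge2\theta>1,$$

so $\varphi$ is concave. If $s\le s_{\max}$ and $s_{n+1}<s\le s_n$, then $\varphi(s+\omega(s))\le\theta^{n-1}$. Hence

$$\varphi(s+\omega(s))\le(1+\varepsilon)\varphi(s)\qquad(0\le s\le s_{\max}).$$

Since $d(y,x)\le\omega(d(x,y))$, assertion 1 follows.

Let $s\le t$ be the numbers $d(x,y)$ and $d(y,z)$ in increasing order. Then $d(x,z)\le t+\omega(s)$. By concavity,

$$\varphi(t+\omega(s))-\varphi(t)\le\varphi(s+\omega(s))-\varphi(s)\le\varphi(s).$$

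This is the triangle inequality for $q$, and Claim 4 is proved.

The functions $q$ and $d$ have the same balls, so by (2.1) every intersection of balls is connected. Let $C$ be a nonempty intersection of closed balls. Each $y\in C$ has the arbitrarily small connected neighbourhoods $C\cap B(y,r)$ in $C$, so $C$ is a Peano continuum.

In particular, the intersection of all closed balls containing $u$ and $v$ is arcwise connected. It lies in every ball, open or closed, that contains $u$ and $v$. This proves assertions 2 and 3. ∎

## 3. A metrization theorem and a counterexample

The relation in Claim 2 is not symmetric in general. We first treat two classes of spaces for which symmetry can be achieved, and then show that it cannot always be.

**Theorem 3.1.** *A Peano continuum $Y$ has a W-metric in each of the following cases:*

1. *$Y$ is a polyhedron;*
2. *$Y$ has the disjoint arcs property.*

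**Proof.** The first case is elementary and serves as a model for the second. Let $V$ be the vertex set of a triangulation of $Y$. Radial projection identifies $Y$ with

$$Z=\{t\in[0,1]^V:\ \max_b t_b=1,\ \operatorname{supp}t\text{ spans a simplex}\}.$$

Use the metric $\min\{\|t-t'\|_\infty,1/3\}$. An intersection of balls is either $Z$ or $Z\cap B$, where $B$ is a product of intervals of length at most $2/3$.

Let $t,t'\in Z\cap B$, with $t_a=1$ and $t'_{a'}=1$. Define $t''$ by

$$t''_a=t''_{a'}=1,\qquad t''_b=\min\{t_b,t'_b\}\quad(b\ne a,a').\tag{3.1}$$

Then $t''\in B$. Since $t_{a'}>0$ and $t'_a>0$, the support of $t''$ lies in the supports of both $t$ and $t'$. So the segments $[t,t'']$ and $[t'',t']$ lie in $Z\cap B$, which is therefore connected.

Now suppose that $Y$ has the disjoint arcs property. By Claims 3 and 4 of Section 2, it suffices to construct a symmetric $k$-adapted relation for each $k$. We do so by reproducing a discrete version of $Z$ inside $Y$. The rerouting along disjoint paths is a familiar device from the theory of Menger compacta (see [2]).

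**Claim 1.** *There is a family $\Gamma$ of pairwise disjoint paths with the following property. If $U$ is a nonempty connected open set and $U_1,\dots,U_n\subset U$ are nonempty open sets, then infinitely many members of $\Gamma$ lie in $U$ and meet every $U_i$. Consequently, if $N$ is a finite union of members of $\Gamma$, then $U\setminus N$ is connected and dense in $U$.*

Let $\mathcal C$ be the separable complete metric space of paths in $Y$. In $\mathcal C^{\mathbb N}$ consider the conditions "$\gamma_i\cap\gamma_j=\emptyset$" for $i\ne j$, and "$\gamma_i\in\mathcal V$ for some $i>n$" for $n\in\mathbb N$ and $\mathcal V$ in a countable base of $\mathcal C$. Each defines a dense open set. By Baire's theorem some sequence satisfies them all, and we take it as $\Gamma$.

The paths in $U$ meeting every $U_i$ form a nonempty open subset of $\mathcal C$, which proves the first assertion. It follows that any two nonempty open subsets of $U$ are joined by a path in $U\setminus N$, which proves the second.

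**Claim 2.** *Let the bricks of a connected family $\mathcal A\subset P_n$ be given labels. For some $m>n$, their children in $P_m$ can be given the same set of labels so that*

- *(a) the bricks with any one label form a nonempty connected family;*
- *(b) a child touching a brick of $P_n\setminus\mathcal A$ has the label of its parent;*
- *(c) two labels that occurred on touching bricks still do so.*

Let $U$ be the complement of the closures of the bricks in $P_n\setminus\mathcal A$. It is open. It is connected, because the sets $O_{ab}$, for touching $a,b\in\mathcal A$, have a connected union that is dense in $U$.

For each label $i$ choose $K_i\in\Gamma$ lying in $U$ and meeting every brick labelled $i$, with different paths for different labels. Put $N=\bigcup_iK_i$. For touching $a\ne b$ in $\mathcal A$, the set $O_{ab}\setminus N$ is connected and meets both $a$ and $b$. It therefore contains a point $p_{ab}\in\bar a\cap\bar b$.

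Call a child of a member of $\mathcal A$ *free* if it does not touch $N$. Take $l>n$ so large that a child in $P_l$ is free whenever it touches a point $p_{ab}$ or a brick of $P_n\setminus\mathcal A$.

For $a\in\mathcal A$ with label $i$, the open set $a\setminus\bigcup_{j\ne i}K_j$ is connected. Choose a path $L_a$ in it that meets $K_i$ and every free child of $a$ in $P_l$. Let $E_i$ be the union of $K_i$ and the paths $L_a$ with $a$ labelled $i$. The sets $E_i$ are pairwise disjoint continua in $U$. Take $m>l$ so large that no brick of $P_m$ touches two of them.

Give the label $i$ to each brick of $P_m$ that touches $E_i$, and to each one contained in a free $P_l$-child of a brick labelled $i$. There is no conflict, since a brick of the latter kind touches neither $N$ nor a path $L_{a'}$ with $a'$ labelled differently. By (F1), condition (a) holds. Conditions (b) and (c) hold by the choice of $l$.

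Finally, repeatedly give an unlabelled child the label of a labelled child touching it. This labels all the children and preserves (a)–(c). Claim 2 is proved.

Fix $k$. Let $M$ be the set of pairs $(a,t)$ such that $a\in P_k$, $t\in\{0,1,2,3\}^{P_k}$, $t_a=3$, and the bricks in $\operatorname{supp}t$ touch one another. Make $M$ a graph with two kinds of edges:

- $(a,t)$ is joined to $(a,t')$ if $t,t'$ differ in exactly one coordinate, and there by $1$;
- $(a,t)$ is joined to $(b,t)$ if $a\ne b$.

Every vertex lies on an edge. Given a labelling of some $P_m$, $m\ge k$, by $M$, the *class* of a vertex is the family of bricks carrying that label. We identify a class with its label and, when speaking of touching, with its union. A *layout* is a labelling such that

- (L1) each brick in the class $(a,t)$ lies in $a$;
- (L2) all classes are nonempty and connected, and classes adjacent in $M$ touch;
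- (L3) if the class $(a,t)$ touches $b\in P_k$, then $t_b=3$.

A layout remains a layout when children inherit the labels of their parents.

**Claim 3.** *A layout exists.*

Choose distinct paths $\gamma_e\in\Gamma$ for the edges $e$ of $M$. For an edge of the first kind, take a nonconstant path in $a$. For one of the second kind, take a path in $O_{ab}$ meeting $a$ and $b$.

For large $l$, no brick of $P_l$ touches two of these paths. The bricks touching $\gamma_e$ then touch only $a$, or only $a$ and $b$, among the bricks of $P_k$. They include two distinct touching bricks, which in the second case can be taken one in $a$ and one in $b$. Label these two bricks by the ends of $e$, respecting (L1).

Label each remaining $Q\in P_l$ by $(\hat Q,t)$, where $t_b=3$ if $b$ touches $Q$, and $t_b=0$ otherwise. By (F2) this pair belongs to $M$ when $l$ is large.

All the layout conditions now hold except possibly the connectedness of the classes. Apply Claim 2 to the children of each $a\in P_k$ in turn, letting the other bricks inherit their labels. By (a) the classes become connected. By (b) and (c) the other conditions are preserved.

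**Claim 4.** *There is a layout in which touching classes $(a,t)$, $(a',t')$ always satisfy $\|t-t'\|_\infty\le1$.*

For a layout and $b\in P_k$, let $J_b$ be the maximum of $|t_b-t'_b|$ over touching classes. Suppose that $J=J_b\ge2$, and choose touching classes

$$u=(a,t),\qquad v=(a',t'),\qquad t_b-t'_b=J.$$

By (L3), $t'_a=3$, so $b\ne a$. Let $w\in M$ be obtained from $u$ by lowering $t_b$ by $1$. Then $w$ is adjacent to $u$ in $M$, and $w\ne v$. We transfer to $w$ the part of $u$ that lies next to $v$.

Pass to a partition so fine that, by (F2) and (F3):

- any two classes touched by one brick touch each other;
- some brick of $u$ touches no other class;
- for each class $y\ne u$ touching $u$, some brick $Q_y$ of $u$ touches $y$ and no class other than $u,y$.

Within the class $u$, change the label to $w$ on $Q_w$ and on all bricks touching $v$. Apply Claim 2 to the old class $u$, with these two labels.

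The new class $w$ is connected, since the transferred part is connected and touches the old class $w$ by (b). The new class $u$ is nonempty and connected, and it does not touch $v$. It still touches $w$, by (c), and every other class $y\ne v$ that it touched before, through $Q_y$. Since $uv$ is not an edge of $M$, conditions (L1) and (L2) hold.

Suppose that a transferred brick touches a class $y\ne u,w$. By (b), its parent touches both $y$ and $v$. Hence in the old layout

$$y\text{ touches both }u\text{ and }v\quad\text{(possibly }y=v\text{)}.\tag{3.2}$$

To check (L3), let a transferred brick touch $c\in P_k$ with $c\ne a$. It touches some class $y\subset c$, so (3.2) and the old condition (L3) give $t_c=t'_c=3$. Thus $c\ne b$, and the $c$-coordinate of $w$ is $3$, as required.

Every newly touching pair of classes is a pair $\{w,y\}$ satisfying (3.2). The $b$-coordinate of $y$ is within $J$ of both $t_b$ and $t'_b$, so it lies in $[t'_b,t_b]$. It therefore differs from $t_b-1$ by at most $J-1$. In all other coordinates $w$ agrees with $u$.

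Thus no $J_c$ increases, and the number of touching pairs with $b$-difference $J$ decreases. After finitely many transfers, all $J_c$ are at most $1$. Claim 4 is proved.

Take a layout as in Claim 4, and write $(\hat z,t(z))$ for the label of $z$. Define a symmetric relation by

$$(z,z')\in R\iff\|t(z)-t(z')\|_\infty\le1.$$

Touching bricks are related. If $z,z'$ are related, then both $\hat z$ and $\hat z'$ lie in $\operatorname{supp}t(z)$, so they touch. This is (R1).

For (R2), let $u,v\in R[x]$ be bricks with labels $(a,t)$ and $(a',t')$. Then $\|t-t'\|_\infty\le2$. Define $t''$ by (3.1), with $3$ in place of $1$. As before, its support lies in the supports of both $t$ and $t'$.

Changing one coordinate at a time, we obtain a path in $M$ from $(a,t)$ to $(a,t'')$, then to $(a',t'')$, and then to $(a',t')$. All its vectors lie coordinatewise between $t$ and $t'$. By (L1) and (L2), the classes along this path form a connected family of children of $a$ and $a'$. This family lies in every $R[x']$ containing $u$ and $v$. Hence $R$ is $k$-adapted. ∎

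**Remark.** Theorem 3.1 covers every compact connected topological manifold. Such a manifold is a polyhedron in dimension at most two, and has the disjoint arcs property in higher dimensions by general position. The theorem also covers the Menger curve [2], the Hilbert cube, and $Y\times[0,1]^3$ for every Peano continuum $Y$.

The counterexample is a plane limit of the diamond graphs, which are well known in metric embedding theory (see [13]).

Start with a solid rhombus whose longer diagonal is $st$. Choose interior points $m,m'$ on the shorter diagonal, on opposite sides of $st$. Replace the rhombus by four rhombi with longer diagonals $sm$, $mt$, $sm'$, $m't$. Make them so thin that they lie in the original rhombus and meet one another only at common ends of these diagonals. Repeat this in every rhombus, and let $D$ be the intersection of the unions of the successive generations.

Diameters decrease by a factor of at least $\sqrt2$ in each generation. The part of $D$ in each rhombus is a continuum containing the ends of its longer diagonal. Thus $D$ is a finite union of arbitrarily small continua, and it is a Peano continuum by Sierpiński's criterion.

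**Theorem 3.2.** *Let $d$ be a continuous pseudometric on $D$ in which any two closed balls of equal radius have connected intersection. Then $d=0$. In particular, $D$ has no W-metric.*

**Proof.** Let $r_n$ be the maximum of $d(s,t)$ over the longer diagonals $st$ of generation $n$. Fix such a diagonal, with its points $m,m'$. The connected set

$$B(s,r_{n+1})\cap B(t,r_{n+1})$$

contains both $m$ and $m'$.

The two rhombi of generation $n+1$ at $m$ meet the other rhombi of that generation only in $s$ and $t$. Hence $\{s,t\}$ separates $m$ from $m'$ in $D$, and the intersection above contains $s$ or $t$. By symmetry of $d$, either case gives $d(s,t)\le r_{n+1}$.

Thus $r_n\le r_{n+1}$. Uniform continuity gives $r_n\to0$, so every $r_n$ is zero. By the triangle inequality, $d$ vanishes on all pairs of ends of these diagonals. The ends are dense in $D$, so $d=0$. ∎

**Remark.** Theorem 2.1 is therefore false for $\varepsilon=0$. Since $D\times[0,1]^3$ has a W-metric, the property is inherited neither by retracts nor by monotone images. We have not characterized the Peano continua that have a W-metric. In particular, we do not know whether every Peano continuum without local cut points has one.

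## 4. Some applications

### I) The spaces of the section theorem

Besides (i), Theorem 2.1 of [14] assumes that $X$ is compact, that $f$ is continuous in $x$ and upper semicontinuous in $y$, and that

(iv) for each $c>c_0$, all finite intersections of the sets $\{x:f(x,y)<c\}$ are connected.

Here $c_0=\sup_y\min_xf(x,y)$.

**Theorem 4.1.** *For a nonempty compact metrizable space $Y$, the following are equivalent:*

1. *$Y$ is a Peano continuum;*
2. *for some compact metric space $X$, there is a faithful continuous $f:X\times Y\to\mathbb R$ satisfying all hypotheses of [14, Theorem 2.1];*
3. *for some nonempty set $X$, there is a faithful $f:X\times Y\to\mathbb R$ that is continuous in $y$ and satisfies* (i).

**Proof.** Assume 1. Take $q$ from Theorem 2.1 and a constant $\kappa>\max q$. Let $X$ be the cone over $Y$, with apex at $s=0$, and put

$$f([x,s],y)=s\,(\kappa-q(x,y)).$$

The nonempty upper level sets in $Y$ are exactly the closed balls. So $f$ is faithful and satisfies (i). Here $c_0=0$. For $c>0$, each set in (iv) contains the apex and the segment from any of its points to the apex. Hence (iv) holds, and 2 follows.

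Clearly 2 implies 3. Assume 3. The space $Y$ is itself an upper level set, so it is connected. Fix $y$. The sets

$$\{z:f(x,z)\ge f(x,y)-\delta\}\qquad(x\in X,\ \delta>0)$$

are closed neighbourhoods of $y$ whose intersection is $C_{\{y\}}=\{y\}$. By compactness their finite intersections form a neighbourhood base at $y$, and these are connected by (i). Thus $Y$ is locally connected. ∎

### II) Hulls and minimax centres

**Theorem 4.2.** *Let $q$ be as in Theorem 2.1. For a nonempty $A\subset Y$, let $C_A$ be the intersection of all closed balls containing $A$, and put $\operatorname{diam}A=\sup_{A\times A}q$. Then:*

1. *$C_A$ is a Peano continuum, and $\operatorname{diam}C_A\le(1+\varepsilon)\operatorname{diam}A$;*
2. *the minimizers of $y\mapsto\sup_{a\in A}q(a,y)$ form a Peano continuum;*
3. *every intersection of balls is uniformly locally connected.*

*For a W-metric the same assertions hold with $\varepsilon=0$.*

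**Proof.** Put $r=\operatorname{diam}A$, and let $y\in C_A$. For $a\in A$ we have $A\subset B(a,r)$, so $q(a,y)\le r$ and $q(y,a)\le(1+\varepsilon)r$. Hence $A$, and therefore $C_A$, lies in $B(y,(1+\varepsilon)r)$. Together with Theorem 2.1 this proves 1.

The minimizers in 2 form a nonempty intersection of closed balls, so Theorem 2.1 applies again. For 3, an intersection of balls containing $u,v$ contains the continuum $C_{\{u,v\}}$. By 1, this continuum is small when $u$ and $v$ are close.

For a W-metric, the argument at the end of the proof of Theorem 2.1 applies unchanged, and so does the present proof. ∎

**Remark.** The open balls with centres in a countable dense set and with rational radii form a countable base whose finite intersections are connected and uniformly locally connected. Thus the Bing–Floyd base described in the Introduction can be chosen to consist of balls of a single quasi-metric. By Theorem 3.2, the balls of a metric cannot always be made to have connected intersections.
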